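# A Short Proof of the Causal Bellman Equation for Confounding Robust Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning agent must often judge a policy from trajectories produced by someone else. If the demonstrator acts on unrecorded information, or never tries some actions, the data only confine the policy's value to an interval. Zhang and Bareinboim described this interval by a *causal Bellman equation* and estimated it with eligibility traces. This paper gives a short proof of their theorem. A single inequality, together with a telescoping sum, shows that the bounds are valid. The same inequality shows that they are attained and that the equation has exactly one solution. The proof needs no bounds on transition probabilities, no linear program and no fixed-point theorem. We also give a self-contained proof that their causal temporal difference algorithm converges, using only martingale convergence and Kronecker's lemma.

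## 1 Introduction

*Off-policy evaluation* asks for the expected return of a *target policy*, given trajectories of a different *behavior policy*. Classical methods [16, 17] assume that no hidden variable affects both the demonstrator's action and its outcome, and that the demonstrator tries every action the target might take. Without these assumptions the return is in general not identifiable. Following Manski [15], one can still ask for the range of returns that the data allow.

Zhang and Bareinboim [22] answered this question for Markov decision processes. Their main theorem, the causal Bellman equation, bounds the value function by the solutions of two dynamic programs built from observational quantities. Variants for optimal values appear in [11, 13, 14], and Alvarez and Ferrando [1] prove sharp bounds for finite horizons. The proofs in [11, 13, 14, 22] draw on the following steps: (1) bound the mean reward and each transition probability separately; (2) insert these bounds into Bellman's equation and optimize over the resulting polytope of transition distributions; (3) pass from the inequality so obtained to the solution of a nonlinear equation. The last step is only indicated in [22]. The later papers carry it out with a contraction estimate and Banach's theorem. For the learning algorithms, [22] expands $n$-step returns, mixes them, and invokes the convergence theorem of Jaakkola, Jordan and Singh [10].

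This paper replaces these steps with a comparison of two random variables in the same environment. Our contributions are the following. (1) We prove the causal Bellman equation, including existence, uniqueness and sharpness, from one inequality. (2) We prove convergence of C-TD(λ) without $n$-step returns and without citing a stochastic approximation theorem. (3) We show that this proof also covers the tree-backup algorithm C-TB(λ), after a necessary correction to its trace. Complete proofs are in Appendix A.

### 1.1 Preliminaries

Random variables are written in upper case and their values in lower case, and $\mathbb 1_E$ is the indicator of an event $E$. For a function $v$ on a finite set, $\min v$ is its least value and $\|v\|=\max_s|v(s)|$. Inequalities between functions are pointwise.

We use two textbook facts [21, Ch. 12], and only for the results of Sec. 3.

* **Martingale convergence.** A series of square-integrable martingale differences converges almost surely on the event that the sum of their conditional variances is finite.
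* **Kronecker's lemma.** If $\sum_k x_k$ converges and the numbers $w_k>0$ are nondecreasing and unbounded, then $\sum_{k\le n}w_kx_k=o(w_n)$.

## 2 Challenges of Confounded Observations

We use the model of [22]. An *environment* $M$ has finite sets of states $\mathcal S$ and actions $\mathcal X$, and i.i.d. hidden noises $U_1,U_2,\dots$ independent of the initial state. Taking action $X_t$ in state $S_t$ produces
$$Y_t=f_Y(S_t,X_t,U_t)\in[a,b],\qquad S_{t+1}=f_S(S_t,X_t,U_t).$$
The behavior policy sees the noise and plays $X_t=f_X(S_t,U_t)$. The target policy draws $X_t\sim\pi(\cdot\mid S_t)$ using its own independent randomness.

To include episodic problems, we allow a known, possibly empty, set of *terminal* states. The process stays in such a state and earns nothing more. All value functions, estimates and backups are zero there, and the formulas below define them at the other states. Minima and maxima range over all of $\mathcal S$.

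For a discount factor $\gamma$, the value of $\pi$ and its one-step backup are
$$V^M_\pi(s)=\mathbb E^M_\pi\Big[\sum_{t\ge1}\gamma^{t-1}Y_t\Bigm|S_1=s\Big],\qquad \mathcal B^Mv(s)=\mathbb E^M_\pi\big[Y_1+\gamma v(S_2)\mid S_1=s\big].\tag{1}$$
Conditioning on the first step gives $\mathcal B^MV^M_\pi=V^M_\pi$. The state-action value $Q^M_\pi(s,x)$ is defined like $V_\pi^M(s)$, with the first action set to $x$.

The learner knows only the law $P$ of $(X_t,Y_t,S_{t+1})$ given $S_t=s$ under the behavior policy, for each $s$. This determines the propensity $P(x\mid s)$, the mean reward $\widetilde{\mathcal R}(s,x)=\mathbb E[Y_t\mid s,x]$ and the transition probabilities $\widetilde{\mathcal T}(s,x,s')=P(s'\mid s,x)$. Any term multiplied by $P(x\mid s)=0$ is read as zero, so no overlap is assumed. Two environments on the same spaces are *compatible* if they have the same $P$.

**Example 1 (Hidden Coin).** Take one state, actions $\{0,1\}$, rewards in $[0,1]$ and $\gamma<1$. The noise is a fair coin, the demonstrator plays $X_t=U_t$, and $\pi$ always plays $1$. The reward mechanisms $Y_t=1$ and $Y_t=\mathbb 1_{X_t=U_t}$ produce identical data. The value of $\pi$ is $1/(1-\gamma)$ under the first and half of that under the second.

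### 2.1 Partial Identification from One Inequality

Write $\pi(\neg x\mid s)=1-\pi(x\mid s)$, and similarly for $P$. The lower causal backup of [22] is
$$\underline{\mathcal B}v(s)=\sum_xP(x\mid s)\Big[\pi(x\mid s)\Big(\widetilde{\mathcal R}(s,x)+\gamma\sum_{s'}\widetilde{\mathcal T}(s,x,s')v(s')\Big)+\pi(\neg x\mid s)\big(a+\gamma\min v\big)\Big].\tag{2}$$
(We drop an unused summation index $x'$ printed there.) The upper backup $\overline{\mathcal B}$ has $b$ and $\max$ in place of $a$ and $\min$.

**Theorem 1 (Causal Bellman Equation [22, Thm. 1]).** *Let $M$ be any environment and $\pi$ any policy. For $0\le\gamma<1$, the equations $v=\underline{\mathcal B}v$ and $v=\overline{\mathcal B}v$ have unique solutions $\underline{V_\pi}$ and $\overline{V_\pi}$, and*
$$\underline{V_\pi}\le V^M_\pi\le\overline{V_\pi}.$$
*Each bound is attained, at all states at once, in an environment compatible with $M$. For $\gamma=1$, every solution is still a valid bound, provided that $\pi$ terminates in $M$ in finite expected time from every state.*

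Some qualification at $\gamma=1$ is unavoidable. Without terminal states, adding any constant to a solution gives another solution. With them, there may be no solution: if there is one nonterminal state, the two policies never agree, and $a=-1$, the equation reads $v=-1+\min(v,0)$.

To prove the theorem, we run the *target* policy and record the action that the demonstrator would have taken. Then Eq. (2) is the mean of the ordinary one-step return, lowered to $a+\gamma\min v$ whenever the two actions differ. Hence $\underline{\mathcal B}v\le\mathcal B^Mv$. The following environments provide the cases of equality.

**Definition 1 (Reset Environment).** For $c\in\mathcal S$, let $M_c$ be the same as $M$, except that at nonterminal states
$$f_Y(s,x,u)=a\quad\text{and}\quad f_S(s,x,u)=c\qquad\text{whenever }x\ne f_X(s,u).\tag{3}$$

The demonstrator never triggers Eq. (3), so every $M_c$ is compatible with $M$. The proof shows that $\underline{V_\pi}=\min_cV_\pi^{M_c}$. The state-action bounds follow at once.

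**Theorem 2 (State-Action Bounds [22, Thm. 2]).** *For $\gamma<1$, let*
$$\underline{Q_\pi}(s,x)=P(x\mid s)\Big(\widetilde{\mathcal R}(s,x)+\gamma\sum_{s'}\widetilde{\mathcal T}(s,x,s')\underline{V_\pi}(s')\Big)+P(\neg x\mid s)\big(a+\gamma\min\underline{V_\pi}\big),\tag{4}$$
*and define $\overline{Q_\pi}$ with $b$, $\max$ and $\overline{V_\pi}$. Then $\underline{Q_\pi}\le Q^M_\pi\le\overline{Q_\pi}$, and each bound is attained in a compatible environment. The $\pi$-averages of the bounds are $\underline{V_\pi}$ and $\overline{V_\pi}$.*

The ingredients have precedents. Replacing an unseen outcome by its worst value is Manski's idea [15], which Cornish et al. [6] apply pointwise to trajectories. The demonstrator's unexecuted action is the natural value of treatment [19], also used in [2]. Li et al. [14, Eq. (8)] rewrite their backup with indicators in order to sample it, and they interpret their bound through a worst-case environment. The telescoping identity is standard [12, 18]. Our existence step is Howard's improvement argument [8], applied to an adversary as in robust dynamic programming [9]. The simplification lies in applying Manski's replacement once, to the whole quantity $Y_1+\gamma v(S_2)$ under the target policy, and deriving every assertion from that comparison.

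**Example 2 (Hidden Coin Continued).** Here $\underline{\mathcal B}v=\frac12+\gamma v$ and $\overline{\mathcal B}v=1+\gamma v$. The two environments of Example 1 therefore attain the two bounds. The second is the reset environment of the first.

## 3 Convergence of Causal Eligibility Traces

We now turn to estimation, with $\gamma<1$. The learner receives i.i.d. episodes of the behavior policy, each ending in a terminal state $S_T$ at an almost surely finite time $T$. Every nonterminal state is visited with positive probability. This condition is implicit in [22], since the estimate at an unvisited state never changes.

The step sizes $\alpha_n(s)\ge0$ are uniformly bounded, are chosen before episode $n$, and satisfy $\sum_n\alpha_n(s)=\infty$ and $\sum_n\alpha_n(s)^2<\infty$ almost surely. The decay factor $\lambda_t\in[0,1]$ may depend on anything observed up to and including $S_t$, but not on the action then chosen.

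### 3.1 Causal Temporal Difference

Put $\pi_t=\pi(X_t\mid S_t)$. Within an episode, C-TD(λ) starts from zero traces and computes
$$e_t(s)=\gamma\lambda_t\pi_{t-1}e_{t-1}(s)+\mathbb 1_{S_t=s},\tag{5}$$
$$\delta_t(v)=\pi_t\big(Y_t+\gamma v(S_{t+1})\big)+(1-\pi_t)\big(a+\gamma\min v\big)-v(S_t).\tag{6}$$
With offline updating, the estimate changes at the end of episode $n$:
$$V_{n+1}(s)=V_n(s)+\alpha_n(s)\sum_{t<T}e_t(s)\,\delta_t(V_n).\tag{7}$$

**Theorem 3 ([22, Thm. 3]).** *For every behavior policy as above and every initial estimate, $V_n\to\underline{V_\pi}$ almost surely. With $b$ and $\max$ in Eq. (6), $V_n\to\overline{V_\pi}$ almost surely.*

The proof has two parts. A summation by parts gives a contraction estimate on each individual episode, covering all decay factors and repeated visits together. It is a pathwise relative of estimates made in expectation in [4, Ch. 5] and [16].

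We then need the convergence theorem of [10, 20]; see [3, 5] for later treatments. We prove the required form directly. Dividing the noise by a running bound on the iterates is Tsitsiklis's idea [20]. Putting that bound into the weights of Kronecker's lemma lets one formula give both boundedness and convergence.

### 3.2 Causal Tree Backup

For state-action values, put $v_Q(s)=\sum_{x'}\pi(x'\mid s)Q(s,x')$. Update each entry $Q_n(s,x)$ as in Eq. (7), using
$$e_t(s,x)=\gamma\lambda_t\,\pi(x\mid S_t)\,\mathbb 1_{X_{t-1}=x}\,e_{t-1}(s,x)+\mathbb 1_{S_t=s},\tag{8}$$
$$\delta_t(x;Q)=\mathbb 1_{X_t=x}\big(Y_t+\gamma v_Q(S_{t+1})\big)+\mathbb 1_{X_t\ne x}\big(a+\gamma\min v_Q\big)-Q(S_t,x).\tag{9}$$

**Theorem 4 ([22, Thm. 4], corrected).** *Under the conditions of Thm. 3, $Q_n\to\underline{Q_\pi}$ almost surely. With $b$ and $\max$ in Eq. (9), $Q_n\to\overline{Q_\pi}$ almost surely.*

This differs from Alg. 2 of the technical report in two places. The report prints $\pi(x\mid s_{t+1})$ for $\pi(x'\mid s_{t+1})$ inside $v_Q$. It also has $\pi(X_t\mid S_t)$ where Eq. (8) has $\pi(x\mid S_t)$, which correlates the trace with the error and biases the update.

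**Example 3.** Let every episode visit state $1$, then state $2$, and then terminate. Take actions $\{0,1\}$ and $[a,b]=[0,1]$, and let $\pi$ always play $1$. In state $1$ the demonstrator plays $1$ and earns $0$. In state $2$ it plays a fair coin, and the reward equals the action. Then $\underline{Q_\pi}(2,1)=1/2$ and $\underline{Q_\pi}(1,1)=\gamma/2$. With the printed trace and constant $\lambda$, the increment of entry $(1,1)$ at $Q=\underline{Q_\pi}$ is $\alpha_n\frac{\gamma\lambda}{2}\mathbb 1_{X_2=1}$. Thus the bound is not a stationary point of the mean update when $\gamma\lambda>0$.

## 4 Conclusion

The causal Bellman backup is the ordinary backup with the worst outcome substituted whenever target and demonstrator disagree. This observation gives validity, sharpness, uniqueness and existence of the bounds of Zhang and Bareinboim. Convergence of their temporal difference algorithm, and of the corrected tree backup, follows from a summation by parts and Kronecker's lemma.

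## A Proofs

We treat only lower bounds. Negating all rewards and value functions turns $[a,b]$ into $[-b,-a]$ and exchanges $\min$ and $\max$, which gives the upper bounds.

**Theorem 1 (lower bound).** *Every solution of $v=\underline{\mathcal B}v$ satisfies $v\le V^M_\pi$. For $\gamma<1$ there is exactly one solution, and it is the value of $\pi$ in a compatible environment.*

*Proof.* Run $\pi$ from a nonterminal state $s$, and let $\widetilde X=f_X(s,U_1)$. The action $X_1$ is independent of $U_1$. So the event $\{\widetilde X=x=X_1\}$ has probability $P(x\mid s)\pi(x\mid s)$, and conditionally on it, $(Y_1,S_2)$ has its observational law given $(s,x)$. The event $\{\widetilde X=x\ne X_1\}$ has probability $P(x\mid s)\pi(\neg x\mid s)$. Hence, for every $v$,
$$\underline{\mathcal B}v(s)=\mathbb E^M_\pi\Big[\mathbb 1_{X_1=\widetilde X}\big(Y_1+\gamma v(S_2)\big)+\mathbb 1_{X_1\ne\widetilde X}\big(a+\gamma\min v\big)\Bigm|S_1=s\Big]\le\mathcal B^Mv(s).\tag{10}$$

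*Validity.* The sum $\sum_t\gamma^{t-1}\big(Y_t+\gamma v(S_{t+1})-v(S_t)\big)$ telescopes to the return minus $v(S_1)$. Taking expectations term by term gives
$$V^M_\pi(s)-v(s)=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E^M_\pi\big[(\mathcal B^Mv-v)(S_t)\mid S_1=s\big].\tag{11}$$
Dominated convergence justifies this if $\gamma<1$, or if $\gamma=1$ and the termination time has finite mean. If $v=\underline{\mathcal B}v$, every term is nonnegative by Eq. (10), so $v\le V_\pi^M$.

*Sharpness and uniqueness.* Let $\gamma<1$. Eqs. (10) and (11) also hold in each $M_c$, with the same $\underline{\mathcal B}$. When $c$ minimizes $v$, Eq. (10) is an equality in $M_c$. A solution $v$ therefore satisfies $v\le V_\pi^{M_c}$ for every $c$, with equality when $c$ minimizes $v$. So it is attained, and it must equal $\min_cV_\pi^{M_c}$.

*Existence.* Choose $c$ to minimize $\sum_sV_\pi^{M_c}(s)$. Put $v=V_\pi^{M_c}$, and let the state $d$ minimize $v$. Then
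$$\mathcal B^{M_d}v=\underline{\mathcal B}v\le\mathcal B^{M_c}v=v,$$
so $V_\pi^{M_d}\le v$ by Eq. (11). The choice of $c$ forces $V_\pi^{M_d}=v$. Thus $\underline{\mathcal B}v=\mathcal B^{M_d}v=v$. □

**Theorem 2 (lower bound).** *We have $\underline{Q_\pi}\le Q^M_\pi$, with equality in a compatible environment, and $\sum_x\pi(x\mid s)\underline{Q_\pi}(s,x)=\underline{V_\pi}(s)$.*

*Proof.* For $v=\underline{V_\pi}$ and with $X_1$ set to $x$, the expectation in Eq. (10) is $\underline{Q_\pi}(s,x)$. Averaging over $x\sim\pi(\cdot\mid s)$ gives the last claim. Moreover,
$$\underline{Q_\pi}(s,x)\le\mathbb E^M_{X_1\leftarrow x}\big[Y_1+\gamma\underline{V_\pi}(S_2)\mid s\big]\le\mathbb E^M_{X_1\leftarrow x}\big[Y_1+\gamma V^M_\pi(S_2)\mid s\big]=Q^M_\pi(s,x).$$
Both inequalities are equalities in $M_c$ when $c$ minimizes $\underline{V_\pi}$. □

The remaining proofs concern the algorithms. The next lemma is a form of the theorem in [10, 20]. Its proof follows the classical route to martingale strong laws [7, Sec. 2.6].

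**Lemma 1.** *Let $0\le\gamma<1$, and let finite-dimensional random vectors satisfy, in each coordinate $i$,*
$$z_{n+1}(i)=\big(1-\beta_n(i)\big)z_n(i)+\beta_n(i)\big(h_n(i)+\xi_n(i)\big).$$
*Here $z_n,\beta_n,h_n$ are $\mathcal F_n$-measurable and $\xi_n$ is $\mathcal F_{n+1}$-measurable, for a filtration $(\mathcal F_n)$. Suppose that for some constant $C$, almost surely:*

1. *$0\le\beta_n(i)\le C$, $\sum_n\beta_n(i)=\infty$ and $\sum_n\beta_n(i)^2<\infty$;*
2. *$\|h_n\|\le\gamma\|z_n\|$;*
3. *$\mathbb E[\xi_n(i)\mid\mathcal F_n]=0$ and $\mathbb E[\xi_n(i)^2\mid\mathcal F_n]\le C(1+\|z_n\|)^2$.*

*Then $z_n\to0$ almost surely.*

*Proof.* Let $G_n=\max(1,\|z_1\|,\dots,\|z_n\|)$. Fix a coordinate and omit its index. The terms of $\sum_n\beta_n\xi_n/G_n$ are martingale differences with conditional variances at most $4C\beta_n^2$, so the series converges almost surely. Fix an outcome on which this and the hypotheses hold in every coordinate.

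Choose $m$ with $\beta_n<1$ for $n\ge m$. Let $p_{m-1}=1$ and $p_n=p_{n-1}/(1-\beta_n)$. Then $p_n\beta_n=p_n-p_{n-1}$, and $p_n\uparrow\infty$ because $\sum\beta_n=\infty$. Multiplying the recursion by $p_n$ and summing gives
$$z_{n+1}=\frac{z_m}{p_n}+\sum_{k=m}^n\frac{p_k-p_{k-1}}{p_n}\,h_k+\frac1{p_n}\sum_{k=m}^np_kG_k\,\frac{\beta_k\xi_k}{G_k}.\tag{12}$$
The first term tends to zero, and the second is at most $\gamma G_n$ in absolute value. The third is $o(G_n)$ by Kronecker's lemma with weights $p_kG_k$. Over all coordinates, this gives $\|z_{n+1}\|\le(\gamma+o(1))G_n$, so $G_n$ is eventually constant.

Thus $\ell=\limsup\|z_n\|$ is finite, and the third term tends to zero. The weights in the second term are nonnegative and sum to at most one, and each tends to zero as $n\to\infty$. So Eq. (12) gives $\ell\le\limsup\|h_n\|\le\gamma\ell$, and $\ell=0$. □

**Theorem 3 (lower bound).** *The iterates of Eqs. (5)–(7) converge almost surely to $\underline{V_\pi}$.*

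*Proof.* Fix a nonterminal state $s$ and one episode. Write $e_t=e_t(s)$ and $\Delta(v)=\sum_{t<T}e_t\delta_t(v)$, and let $N$ be the number of visits to $s$.

*Contraction on one episode.* Given $v$ and $v'$, put $z=v-v'$, $\rho=\|z\|$ and $g_t=\rho-z(S_t)\ge0$. Since $\min v-\min v'\le\rho$,
$$\delta_t(v)-\delta_t(v')\le\gamma\pi_tz(S_{t+1})+\gamma(1-\pi_t)\rho-z(S_t)=g_t-\gamma\pi_tg_{t+1}-(1-\gamma)\rho.\tag{13}$$
Multiply by $e_t\ge0$ and sum over $t<T$. For $t<T$, the coefficient of $g_t$ is $e_t-\gamma\pi_{t-1}e_{t-1}$, which is at most $\mathbb 1_{S_t=s}$ by Eq. (5). The coefficient of $g_T$ is nonpositive, and $\sum_{t<T}e_t\ge N$. Therefore
$$\Delta(v)-\Delta(v')\le N\big(\rho-z(s)\big)-N(1-\gamma)\rho=N\big(\gamma\rho-z(s)\big).$$
Exchanging $v$ and $v'$ gives the other half of
$$\big|\Delta(v)-\Delta(v')+Nz(s)\big|\le\gamma N\|z\|.\tag{14}$$

*Moments.* The behavior chain is finite and is absorbed almost surely, so $T$ has a geometric tail and $\mathbb ET^2<\infty$. Since $e_t\le1/(1-\gamma)$,
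$$\sum_{t<T}|e_t\delta_t(v)|\le\frac{T}{1-\gamma}\big(|a|+|b|+2\|v\|\big).\tag{15}$$
The history up to $S_t$ determines $\mathbb 1_{t<T}\,e_t$. Given that history, on $\{t<T\}$, the mean of $\delta_t(v)$ is $(\underline{\mathcal B}v-v)(S_t)$ by Eq. (2). Hence $\Delta(\underline{V_\pi})$ has mean zero given all earlier episodes.

*Convergence.* Let $\mathcal F_n$ be the information available before episode $n$, and let $\mathbb E_n$ denote expectation given $\mathcal F_n$. Put $z_n=V_n-\underline{V_\pi}$ and $\mu=\mathbb EN\in(0,\infty)$. With $\Delta$ computed on episode $n$, set
$$\beta_n(s)=\mu\,\alpha_n(s),\qquad h_n(s)=z_n(s)+\frac{\mathbb E_n\Delta(V_n)}{\mu},\qquad\xi_n(s)=\frac{\Delta(V_n)-\mathbb E_n\Delta(V_n)}{\mu}.$$
Then Eq. (7) is the recursion of Lemma 1. Condition 1 holds by the assumption on step sizes. Condition 2 follows by applying $\mathbb E_n$ to Eq. (14) with $v=V_n$ and $v'=\underline{V_\pi}$. Condition 3 follows from Eq. (15). So $z_n\to0$ almost surely. □

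**Theorem 4 (lower bound).** *The offline iterates defined by Eqs. (8)–(9) converge almost surely to $\underline{Q_\pi}$.*

*Proof.* Fix $(s,x)$ and put $\kappa_t=\mathbb 1_{X_t=x}\,\pi(x\mid S_{t+1})$. Then Eq. (8) is Eq. (5) with $\kappa_{t-1}$ in place of $\pi_{t-1}$, and the trace is still determined by the history up to $S_t$.

For $z=Q-Q'$, put $\rho=\|z\|$ and $g_t=\rho-z(S_t,x)\ge0$. At every state $s'$,
$$v_Q(s')-v_{Q'}(s')\le\rho-\pi(x\mid s')\big(\rho-z(s',x)\big)\le\rho.$$
Substituting into Eq. (9) gives
$$\delta_t(x;Q)-\delta_t(x;Q')\le g_t-\gamma\kappa_tg_{t+1}-(1-\gamma)\rho,$$
which is Eq. (13) with $\kappa_t$ in place of $\pi_t$. Eqs. (14) and (15) follow as before, for the entry $(s,x)$.

Finally, $v_Q=\underline{V_\pi}$ for $Q=\underline{Q_\pi}$ by Thm. 2. So Eq. (4) says that $\delta_t(x;\underline{Q_\pi})$ has mean zero given the history up to $S_t$. Lemma 1 now applies exactly as in Thm. 3, with coordinates $(s,x)$. □
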